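# Price-Based Overlay Routing Converges Without a Monotonicity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Modiano proposed a three-layer controller for overlay routing and argued that it meets an average queue budget $B$ under a monotonicity condition. We show that this condition fails in every finite-buffer network with at least two links, and that it is not needed. We assume a static underlay, finite buffers, communicating state spaces, and suitable step sizes, one of which depends on the history. For every $B$, the link thresholds then converge almost surely, and the time-average total queue is asymptotically at most $\max\{B,B_{\min}\}$, where $B_{\min}$ is the optimal value. If the sources explore in short bursts, the excess is $\tilde O(t^{-1/2})$ for $B>B_{\min}$ and $\tilde O(t^{-1/4})$ otherwise. With fixed feasible thresholds, the prices converge to a point and the same schedule meets all thresholds at the optimal rate $\tilde O(t^{-1/2})$, without Slater's condition. These rates hold almost surely, with constants that depend on the network and the sample path.

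## 1 Introduction

An overlay controls where its packets enter a legacy network, but not how they are handled inside it. To carry delay-sensitive traffic, it must learn good routing decisions from the congestion it observes.

The Price-based Overlay Controller (POC) of Singh and Modiano [1] does this on three timescales. Each source runs Q-learning on its own queues. Each link has a price, which rises when its queue exceeds a threshold. A replicator recursion moves a total budget $B$ among the thresholds. The main result, [1, Theorem 4], states that the thresholds converge and the budget is met, provided that the equilibrium prices are strictly monotone in the thresholds.

The underlying optimization problem is a linear program, so its optimal prices are locally constant in some places and non-unique in others. This rules out strict monotonicity. We use the same piecewise linear structure to prove convergence without it, and to obtain rates.

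### 1.1 Previous Works

Combining reinforcement learning with a slower price update was studied by Borkar [3]. The standard two-timescale theorem [2] needs a unique fast equilibrium that is Lipschitz in the slow variable. Set-valued versions [4] remove this requirement, but give convergence only to a set, and no rate. The convergence theorems for relative value iteration (RVI) Q-learning [5], [6] concern a fixed cost and require each state-action pair to be updated a positive fraction of the time. A policy whose exploration vanishes need not do so.

For weakly communicating constrained Markov decision processes (MDPs), Chen, Jain and Luo [7] obtained $\tilde O(\sqrt T)$ regret and violation with a computationally inefficient method. Yu, Bae and Lee [8] recently gave an efficient one. It estimates the transition kernel, treats one constraint with a known Slater margin, and uses order $T^{5/2}$ operations. Other square-root results, surveyed in [8], are inefficient, are Bayesian, or assume ergodic or unichain dynamics. For methods that keep only Q-tables, the best published regret we know in this class is $\tilde O(T^{5/6})$, under Slater's condition [9]. A square-root rate is known for well-separated episodic problems [10]. None of these works analyzes POC.

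Our analysis draws on several earlier ideas. Polyhedral problems are known to resist perturbation: see Huang and Neely [11], Nedić and Bertsekas [12], and, closest to our Lemma 3, Sharifnassab, Tsitsiklis and Golestani [13]. Our potential is similar in spirit to the convex sets of Dupuis and Ishii [14]. Treating RVI Q-learning as a Krasnosel'skiĭ–Mann iteration follows Bravo and Cominetti [15]. Exploration in bursts appears in [17]. The flow decomposition and the entropy Lyapunov function are as in [1].

### 1.2 Contributions

We work with the static, finite-buffer model of [1], under Assumptions 1 and 2 below.

1. The monotonicity condition never holds when there are at least two links (Theorem 2).
2. The conclusion of [1, Theorem 4] nevertheless holds for every achievable budget, with the rates in the abstract. If the budget is not achievable, POC attains the minimum possible average queue (Theorem 3).
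3. With fixed thresholds, the prices converge to a point even when optimal prices are not unique. With burst exploration and a large enough price cap, regret and violation are almost surely $\tilde O(\sqrt t)$ for any number of feasible constraints (Theorem 1). No model, exploration bonus or Slater margin is used.

The third result improves the exponent of [9] from $5/6$ to the optimal $1/2$. Unlike [7]–[9], we do not bound the constants in terms of the network parameters.

The main new tool is a potential function under which small learning errors have no cumulative effect on the price iteration. The sources therefore need not learn their Q-values to accuracy $t^{-1/2}$.

Section 2 gives the model, Section 3 the controller and the results, and Section 4 extensions and limits. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System Model

There are $F$ flows and $L$ links. The underlay shares each link in fixed proportions, arrivals and link states are i.i.d. over time, and buffers are finite. Source $f$ observes its queue vector $Q^f(t)\in\mathbb R_+^L$ and chooses an action $U^f(t)$ from a finite set. Write $X^f(t)=(Q^f(t),U^f(t))$.

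Each flow is then a finite MDP [1]. Given the entire past and all current actions, $Q^f(t+1)$ has an unknown law $P_f(\cdot\mid X^f(t))$. Different flows need not be independent.

**Assumption 1.** Each flow is communicating: any of its states can be reached from any other with positive probability under some actions.

This holds whenever a flow can drain completely, if we keep only the states reachable from the empty one.

The vector of link loads is $y(t)=\sum_fQ^f(t)$. We also allow an operating cost $c_0(t)=\sum_f c_0^f(X^f(t))$, which is zero in [1]. At prices $\lambda$, flow $f$ pays $c^f_\lambda(q,u)=c_0^f(q,u)+\langle\lambda,q\rangle$.

### 2.2 Objective: Meet an Average Queue Budget

Let $\mathcal M_f$ be the polytope of stationary state-action distributions of flow $f$. These are the probability vectors $\mu$ with $\sum_u\mu(q,u)=\sum_x\mu(x)P_f(q\mid x)$ for all $q$. For $\mu\in\mathcal M=\prod_f\mathcal M_f$, let $y(\mu)$ and $c_0(\mu)$ be the mean load and cost.

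Under any policy, even a centralized one, limit points of the expected state-action frequencies lie in $\mathcal M$. Hence no policy has an average total queue below
$$B_{\min}=\min_{\mu\in\mathcal M}\sum_\ell y_\ell(\mu).$$
Likewise, thresholds $b\in\mathbb R^L$ can be met only if they are *feasible*, meaning that $y(\mu)\le b$ for some $\mu\in\mathcal M$. The goal is to keep the average total queue at most $B>0$.

Prices lie in $\mathcal C=[0,K]^L$, where $K>0$. Define
$$D_f(\lambda)=\min_{\mu\in\mathcal M_f}\langle\mu,c_\lambda^f\rangle,\qquad g(\lambda,b)=\sum_fD_f(\lambda)-\langle\lambda,b\rangle .$$
The minimax theorem gives
$$\Phi(b):=\max_{\lambda\in\mathcal C}g(\lambda,b)=\min_{\mu\in\mathcal M}\Big\{c_0(\mu)+K\sum_\ell\big(y_\ell(\mu)-b_\ell\big)^+\Big\}.\tag{1}$$
The box $\mathcal C$ splits into finitely many polytopes, called *cells*, on which every $D_f$ is affine. The maximum in (1) is attained at a vertex of a cell, so $\Phi$ is a maximum of finitely many affine functions.

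We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the network and the sample path. The notation $\tilde O$ also hides powers of $\log t$.

We use *Hoffman's bound* [18]: for each matrix $A$ there is $C_A$ such that, whenever $Ax\le b$ is solvable, every $x$ lies within $C_A\|(Ax-b)^+\|$ of a solution.

## 3 Optimal Policy Design

Let $\mathcal S=\{b\ge0:\sum_\ell b_\ell=B\}$. The controller starts from arbitrary Q-tables, prices in $\mathcal C$, and strictly positive thresholds $\mathbf B(1)\in\mathcal S$.

**Algorithm 1 (POC).** In slot $t$, perform the following updates.

1. *Sources.* Omit the index $f$ and put $v_t(q)=\min_uV_t(q,u)$. In an exploration slot the source chooses a uniformly random action. Otherwise it minimizes $V_t(Q(t),\cdot)$. With a fixed reference pair $x_0$, it updates only the entry $x=X(t)$:
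$$V_{t+1}(x)=(1-a_t)V_t(x)+a_t\big[c_{\lambda(t)}(x)+v_t(Q(t+1))-V_t(x_0)\big].\tag{2}$$
Here $a_t=\min\{1,\sum_{s=\sigma+1}^t\alpha_s\}$, where $\sigma$ is the time of the previous visit to $x$, or $0$ if there was none.
2. *Prices.*
$$\lambda(t+1)=\operatorname{Proj}_{\mathcal C}\big[\lambda(t)+\beta_t\,(y(t)-\mathbf B(t))\big].\tag{3}$$
3. *Thresholds.*
$$B_\ell(t+1)=B_\ell(t)\Big[1+\gamma_t\Big(\lambda_\ell(t)-\tfrac1B\langle\lambda(t),\mathbf B(t)\rangle\Big)\Big].\tag{4}$$

These are the recursions of [1], with the tuner driven by the current prices as in its Appendix C. We take $\gamma_tK\le1/2$, so (4) stays in $\mathcal S$ without projection. The choice of $a_t$ is ours. It makes all entries advance at a common speed, which the differential equation used in [1] presumes.

Exploration slots are drawn independently of the network. Under *plain* exploration, slot $t$ is one with probability $\epsilon_t$. Under *burst* exploration, this probability is raised to $\max\{\epsilon_t,1/2\}$ if slot $t-1$ was one. In both cases the unconditional probability is $O(\epsilon_t)$ for the sequences below.

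**Assumption 2.** The sequences $\alpha_t,\beta_t,\gamma_t,\epsilon_t\in(0,1]$ and $G_t\ge1$ are eventually of the form $ct^{a}(\log t)^{a'}$. Almost surely, for all large $t$, every state-action pair is visited during $[t,t+G_t]$. With
$$\delta_t=\max\{\alpha_tG_t\log t,\ \beta_t/\alpha_t\}^{1/8},\qquad \omega_t=\sqrt{\gamma_t/\beta_t},$$
we have
$$\delta_t\to0,\quad\omega_t\to0,\quad t\gamma_t\to\infty,\quad\sum_t\beta_t(\alpha_t+\epsilon_t)<\infty,\quad\sum_t\gamma_t\delta_t<\infty .$$

**Lemma 1.** Under Assumption 1, both schedules below satisfy Assumption 2. The formulas apply for large $t$, and $\kappa_t$ is either $\log^{30}t$ or $t^{a}$ with $0<a<1/4$.

| Exploration | $\alpha_t$ | $\beta_t$ | $\gamma_t$ | $\epsilon_t$ | $G_t$ |
|---|---|---|---|---|---|
| plain | $t^{-2/3}$ | $\log^2t/t$ | $\log t/t$ | $\log^{-4}t$ | $t^{1/6}$ |
| burst | $1/(\sqrt t\log t)$ | $1/(\kappa_t^2\sqrt t)$ | $\log t/t$ | $\kappa_t/\sqrt t$ | $\log^2t/\epsilon_t$ |

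*Proof.* Let a flow have $S$ states. Given any history, it visits a given pair in the next $S$ slots with probability at least $c\epsilon_t^S$ under plain exploration, and $c\epsilon_t$ under bursts. The pair is therefore missed during $[t,t+G_t]$ with probability at most $e^{-c\log^2t}$, and Borel–Cantelli applies. The other conditions follow by substitution. ∎

Neither schedule depends on the network. Under the plain one, $a_t,\beta_t,\gamma_t$ satisfy all the step-size conditions of [1]. Below, "the burst schedule" means $\kappa_t=\log^{30}t$. It has
$$1/(t\beta_t)=\tilde O(t^{-1/2}),\qquad \omega_t=\tilde O(t^{-1/4}).$$

Assumptions 1 and 2 are in force from now on.

### 3.1 Link-level Design

We first analyze (2)–(3) for any bounded, adapted threshold sequence $\mathbf B(t)$. For one flow, let $T_\lambda V=c_\lambda+Pv$, where $v(q)=\min_uV(q,u)$ and $Pv(x)=\sum_qP(q\mid x)v(q)$. The following lemma is proved in Appendix A.

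**Lemma 2 (Tracking).** Almost surely, $\limsup_t\|V_t\|$ is at most a deterministic constant, and
$$\|T_{\lambda(t)}V_t-V_t-D_f(\lambda(t))\mathbf 1\|=O(\delta_t).$$

Under the burst schedule, $\delta_t$ decays only logarithmically, so we cannot afford to add up these errors. Instead we move the price to a nearby point at which all nearly optimal behavior is exactly optimal.

Let $\Psi$ consist of the following *gap functions* on $\mathcal C$:

- $\langle\mu,c^f_\lambda\rangle-D_f(\lambda)$, for each flow $f$ and each vertex $\mu$ of $\mathcal M_f$;
- $\lambda_\ell$ and $K-\lambda_\ell$, for each link $\ell$.

This is a finite family of nonnegative, convex, piecewise affine functions.

**Lemma 3 (A potential that closes small gaps).** For every $\rho>0$ there are $\eta>0$ and a smooth $N:\mathbb R^L\to\mathbb R$ such that, for all $\lambda\in\mathcal C$, the point $p=\nabla N(\lambda)$ lies in $\mathcal C$ and
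$$\big|N(\lambda)-\tfrac12|\lambda|^2\big|\le\rho,\qquad|p-\lambda|\le\rho,\qquad\psi(\lambda)\le\eta\ \Rightarrow\ \psi(p)=0\quad(\psi\in\Psi).$$

*Proof.* By compactness there is $\eta_0>0$ such that gap functions that are all at most $\eta_0$ at one point have a common zero in $\mathcal C$. By Hoffman's bound there is $M\ge1$ such that a common zero lies within distance $M$ times the largest of their values. Enlarge $M$ so that all gap functions are $M$-Lipschitz, and put $A=20M^4$.

Let $k(p)$ count the gap functions that vanish at $p$. It is upper semicontinuous, so we may define
$$N_0(z)=\tfrac12|z|^2+\max_{p\in\mathcal C}\Big\{\eta^2A^{k(p)}-\tfrac12|p-z|^2\Big\}.$$
This is a maximum of affine functions of $z$ with slopes $p$. Thus $N_0$ is convex and Lipschitz, and almost everywhere its gradient is a maximizer. Let $N$ be its convolution with a smooth probability density supported in the ball of radius $\eta$.

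Fix $\lambda\in\mathcal C$, a point $z$ with $|z-\lambda|\le\eta$, and a maximizer $p$ for $z$. Put $r=\eta A^{k(p)/2}$. The expression in braces is positive at $\lambda$, so $|p-z|\le\sqrt2\,r$ and $|p-\lambda|\le3r$.

Suppose that $\psi(\lambda)\le\eta$ but $\psi(p)>0$. Then $\psi(p)\le4Mr$, which is at most $\eta_0$ for small $\eta$. Hence there is $p'\in\mathcal C$ with $k(p')\ge k(p)+1$ and $|p'-p|\le4M^2r$. Since $|p'-z|\le6M^2r$, its value in the braces is at least $(A-18M^4)r^2>r^2$. This contradicts the maximality of $p$.

So $\psi(\lambda)\le\eta$ forces $\psi(p)=0$. The gradient $\nabla N(\lambda)$ is an average of such maximizers, and the zero set of $\psi$ is convex. This proves the implication. The other two errors are $O(\eta)$, because $k\le|\Psi|$. ∎

With $N$ in place of the usual quadratic potential, the price iteration behaves like an exact subgradient method. The proof is in Appendix B.

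**Lemma 4 (Price inequalities).** Fix $\rho>0$ and put $p_t=\nabla N(\lambda(t))$. Almost surely, for all large $n$, all $m\ge n$ and all $\lambda'\in\mathcal C$,
$$\tfrac12|\lambda(m)-\lambda'|^2-\tfrac12|\lambda(n)-\lambda'|^2\le\sum_{t=n}^{m-1}\beta_t\big[g(p_t,\mathbf B(t))-g(\lambda',\mathbf B(t))\big]+3\rho.\tag{5}$$
Moreover, almost surely,
$$\sum_{s\le t}c_0(s)+K\sum_\ell\Big[\sum_{s\le t}\big(y_\ell(s)-B_\ell(s)\big)\Big]^+\le\sum_{s\le t}\Phi(\mathbf B(s))+O(1/\beta_t).\tag{6}$$

The error $3\rho$ does not grow with the length of the interval. We always take $\rho$ rational, so that (5) holds for all $\rho$ on one event of probability one. Write $\bar y(t)$ and $\bar c_0(t)$ for averages over the first $t$ slots.

**Theorem 1 (Link-Level Control).** Run (2)–(3) with fixed thresholds $b$, under Assumptions 1 and 2. Almost surely, $\lambda(t)$ converges to a maximizer of $g(\cdot,b)$ on $\mathcal C$. If $b$ is feasible, the following also hold.

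1. If $c_0=0$, then for any $K>0$ and every link, $\bar y_\ell(t)\le b_\ell+O(1/(t\beta_t))$.
2. For general $c_0$, let $v^\star=\min\{c_0(\mu):\mu\in\mathcal M,\ y(\mu)\le b\}$. Suppose that $K>\|\lambda^\dagger\|$ for some optimal multiplier $\lambda^\dagger$ of this linear program. Then the bound in part 1 holds, and $\bar c_0(t)\le v^\star+O(1/(t\beta_t))$.

Under the burst schedule these errors are $\tilde O(t^{-1/2})$.

*Proof.* Let $\Lambda^\star$ be the set of maximizers. For $\lambda'\in\Lambda^\star$, every summand in (5) is nonpositive. As $\rho$ is arbitrary, $|\lambda(t)-\lambda'|$ converges.

Inequality (5) also gives $\sum_t\beta_t[\Phi(b)-g(p_t,b)]<\infty$. Since $\sum_t\beta_t=\infty$, we get $\liminf_t\operatorname{dist}(\lambda(t),\Lambda^\star)\le\rho$ for every $\rho$. Thus some limit point lies in $\Lambda^\star$. Taking it as $\lambda'$ proves convergence.

In part 1, $\Phi(b)=0$ by (1), and (6) applies. In part 2, linear programming duality gives $\Phi(b)=g(\lambda^\dagger,b)=v^\star$, so (6) bounds $\bar c_0(t)$. Inequality (11) of Appendix B gives
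$$\bar c_0(t)+\langle\lambda^\dagger,\bar y(t)-b\rangle\ge v^\star-o(1/(t\beta_t)).$$
Subtracting this from (6), divided by $t$, yields $(K-\|\lambda^\dagger\|)\sum_\ell(\bar y_\ell(t)-b_\ell)^+=O(1/(t\beta_t))$. ∎

**Remark 1.** The exponent $1/2$ is optimal. Take one link with Bernoulli$(1/2)$ arrivals, a sojourn of one slot, and threshold $1/2$. By the law of the iterated logarithm, the average exceeds the threshold by more than $t^{-1/2}$ infinitely often.

### 3.2 Tuning the Thresholds: the Monotonicity Condition

In [1], $\bar\lambda(b)$ denotes the limiting price at thresholds $b$, which maximizes $g(\cdot,b)$ on $\mathcal C$. The monotonicity condition [1, Definition 1] is
$$\langle b-b',\bar\lambda(b)-\bar\lambda(b')\rangle<0\qquad\text{for all distinct }b,b'\in\mathcal S.\tag{7}$$

**Theorem 2.** If $L\ge2$, then (7) fails for every network of Section 2, every $B$ and $K$, and every choice of maximizers $\bar\lambda(b)$.

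*Proof.* Being piecewise affine, $\Phi$ is affine on some nondegenerate segment in $\mathcal S$. The vector $-\bar\lambda(b)$ is a subgradient of $\Phi$ at $b$. At each interior point of the segment, its component along the segment therefore equals the slope of $\Phi$. For two such points, the inner product in (7) is zero. ∎

### 3.3 The Three Layers Together

Our main result is proved in Appendix C.

**Theorem 3 (Three-Timescale POC).** Run Algorithm 1 with $c_0=0$ and any $B,K>0$, under Assumptions 1 and 2. Almost surely:

1. $\mathbf B(t)$ converges to a point $\mathbf B^\star$, possibly random, that minimizes $\Phi$ on $\mathcal S$. If $B\ge B_{\min}$, then $\mathbf B^\star$ is feasible and $\limsup_t\bar y_\ell(t)\le B^\star_\ell$ for every link.
2. The average total queue satisfies
$$\sum_\ell\bar y_\ell(t)\le\max\{B,B_{\min}\}+O(\omega_t).$$
3. If $B>B_{\min}$, then $\lambda(t)\to0$ and
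$$\sum_\ell\bar y_\ell(t)\le B+O\big(1/(t\beta_t)\big).$$

Under the burst schedule, the errors in parts 2 and 3 are $\tilde O(t^{-1/4})$ and $\tilde O(t^{-1/2})$.

**Remark 2.** The operator need not know whether $B$ is achievable. If it is too small, the controller minimizes the average total queue.

## 4 Complexity and Extensions

### 4.1 Complexity

A source stores a value and a timestamp for each state-action pair. In each slot it updates one entry and minimizes over its actions. The upper layers take $O(L)$ operations per slot. As in [1], a table can be exponentially large in the number of links that its flow uses.

### 4.2 General Constraints

The proof of Theorem 1 uses no property of queues. The load of a flow may be any vector function of its state and action. With $F=1$, the theorem therefore covers every finite communicating average-cost constrained MDP.

### 4.3 Several Budgets

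Suppose that $c_0=0$ and that the links are partitioned into groups, each with its own budget and its own recursion (4). Appendix C applies with $\mathcal S$ a product of simplices. The only property of $\lambda^\circ$ used there is $g(\lambda^\circ,\cdot)\ge\min_{\mathcal S}\Phi$ on $\mathcal S$, and the minimax theorem supplies such a price. The thresholds again converge. Jointly feasible budgets are met with error $O(\omega_t)$, and strictly feasible ones with error $O(1/(t\beta_t))$.

### 4.4 Limits of the Results

We do not cover the deterministic choice $a_t=\alpha_t$ in (2), or the sample step sizes suggested in [1]. We also do not treat dynamic underlays or end-to-end feedback. The constants depend on gaps in the linear program, and the time before the rates take effect may be very long. We do not know whether the exponent $1/4$ in Theorem 3 can be improved for this schedule.

## 5 Conclusions

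The monotonicity condition cannot hold in the finite-buffer model with two or more links. With communicating flows and suitable step sizes, POC converges without it and meets every achievable budget. With burst exploration, its two lower layers meet feasible link thresholds at the optimal almost-sure rate. Explicit finite-time constants for these recursions remain open.

## Appendix A: Proof of Lemma 2

Constants in this appendix are deterministic. Write $\operatorname{sp}V=\max V-\min V$ and $r(V)=T_\lambda V-V$.

**Preliminaries.** The map $T_\lambda$ is monotone and commutes with adding constants. It is therefore nonexpansive in span, and $\|r(V)-r(W)\|\le\operatorname{sp}(V-W)$. In a communicating MDP, the equation $r(V^\star)=D_f(\lambda)\mathbf 1$ has a solution [19, Chs. 8–9].

For $\mu\in\mathcal M_f$, stationarity gives
$$\langle\mu,c_\lambda\rangle=\langle\mu,r(V)\rangle+\sum_{q,u}\mu(q,u)\,[V(q,u)-v(q)].\tag{8}$$
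Applying (8) to an optimal $\mu$, and to one supported on greedy pairs, shows that $\min r(V)\le D_f(\lambda)\le\max r(V)$.

Also $v(q)\le\|c_\lambda-r(V)\|+Pv(q,u)$ for every $u$. Following a policy that reaches a minimizer of $v$ in bounded expected time gives $\operatorname{sp}v\le C\|c_\lambda-r(V)\|$. Hence, uniformly on $\mathcal C$,
$$\|r(V)-D_f(\lambda)\mathbf 1\|\le\operatorname{sp}r(V),\qquad\operatorname{sp}V\le C(1+\operatorname{sp}r(V)).\tag{9}$$

We use the following theorem of [16]. Let $T$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, and let $x_{i}=(1-\alpha_i)x_{i-1}+\alpha_iTx_{i-1}$. Then the norm of $x_k-Tx_k$ is at most $\Delta/\sqrt{\pi\sum_{i\le k}\alpha_i(1-\alpha_i)}$.

**A synchronous comparison.** For large $m$, put $\delta=\delta_m$, $\tau=\delta^{-2}$ and $\theta=4\alpha_mG_m$. Let $n$ be the largest index with $\sum_{t=n}^{m-1}\alpha_t\ge\tau$. Since $\tau/\alpha_m\le\delta^6/\beta_m=o(m)$, we have $n/m\to1$.

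Freeze $\lambda=\lambda(n)$ and put $J(V)=r(V)-V(x_0)\mathbf 1$. Define $Y_n=V_n$ and $Y_{t+1}=Y_t+\alpha_tJ(Y_t)$. Modulo constants, this is the iteration of [16] for $T_\lambda$, and it stays in a span ball around $V^\star$. Its reference entry satisfies
$$Y_{t+1}(x_0)=(1-\alpha_t)Y_t(x_0)+\alpha_t\,r(Y_t)(x_0).\tag{10}$$
Thus $\|Y_t\|\le R/2$ on $[n,m]$, where $R=C_1(1+\|V_n\|)$ and $C_1$ is large enough.

Once half of the step mass $\tau$ has elapsed, [16] gives $\operatorname{sp}r(Y_t)=O(R\delta)$. Then (9) and (10) give $\|Y_m\|\le C+O(R\delta)$.

**The actual iterates.** Almost surely, for large $m$, every gap between visits to a pair that meets $[n,m]$ has $\alpha$-mass at most $\theta$. Up to and including the first time that $\|V_t\|>R$, write
$$V_t=V_n+\sum_{s=n}^{t-1}\alpha_sJ(V_s)+E_t.$$
The error $E_t$ has three parts.

- The prices move by $O(\tau\beta_m/\alpha_m)$. Freezing them contributes $O(\tau^2\beta_m/\alpha_m)$.
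- Each $a_s$ is spread over the slots whose steps it collects. The table moves by $O(R\theta)$ within a gap, and $J$ is Lipschitz. Including the two boundary gaps, this contributes $O(R\theta\tau)$.
- The noise in entry $x$ is the sum of $a_s[v_s(Q(s+1))-Pv_s(x)]$ over visits to $x$. Retain only terms with $a_s\le\theta$ and $\|V_s\|\le R$, which are predictable conditions. The squared bounds on the increments sum to $O(R^2\theta\tau)$. By the maximal Azuma inequality and Borel–Cantelli, the contribution is $O(R\sqrt{\theta\tau\log m})$ for all large $m$.

By the definition of $\delta$, it follows that $\|E_t\|=O(R\delta^3)$.

The sequence $W_t=V_t-E_t$ satisfies $W_{t+1}=W_t+\alpha_tJ(W_t)+\alpha_tO(R\delta^3)$. Nonexpansiveness gives $\operatorname{sp}(W_t-Y_t)=O(\tau R\delta^3)=O(R\delta)$. Comparing reference entries through (10) then gives $\|V_t-Y_t\|=O(R\delta)$. In particular, $\|V_t\|$ never exceeds $R$ on $[n,m]$.

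Therefore $\|V_m\|\le C+\frac12\|V_n\|$ for all large $m$, which proves the first claim. It follows that $R$ is bounded and $\operatorname{sp}r(V_m)=O(\delta)$. Now use (9) and $|\lambda(m)-\lambda(n)|=O(\delta^6)$. ∎

## Appendix B: Proof of Lemma 4

Call a sequence $z_t$ *negligible* if $\sum_t\beta_tz_t$ converges almost surely. Then $\sum_{s\le t}z_s=o(1/\beta_t)$ by Kronecker's lemma, and $\sum_t\gamma_tz_t$ converges by Abel's test. By Assumption 2, $\beta_t$ and the indicator $I_t$ of an exploration slot are negligible. The symbol $z_t$ may change from line to line.

**A telescoping fact.** Let $h_t$ be adapted functions of a flow's state, almost surely bounded, with $\sum_t\beta_t\|h_{t+1}-h_t\|<\infty$. Then $h_t(Q(t))-Ph_t(X(t))$ is negligible. Indeed, it equals
$$\big[h_t(Q(t))-h_{t+1}(Q(t+1))\big]+(h_{t+1}-h_t)(Q(t+1))+\big[h_t(Q(t+1))-Ph_t(X(t))\big].$$
After multiplication by $\beta_t$, the first series converges by Dirichlet's test and the second absolutely. The third is a martingale with summable conditional variances.

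Put $\mathcal L_t(\lambda)=c_0(t)+\langle\lambda,y(t)-\mathbf B(t)\rangle$. We claim that, for large $t$,
$$\mathcal L_t(\lambda')\ge g(\lambda',\mathbf B(t))+z_t(\lambda')\qquad(\lambda'\in\mathcal C),\tag{11}$$
$$\mathcal L_t(\lambda(t))\le g(\lambda(t),\mathbf B(t))+C\delta_t+z_t,\tag{12}$$
$$\mathcal L_t(p_t)\le g(p_t,\mathbf B(t))+z_t.\tag{13}$$
All the $z$ terms are negligible, and $\sum_t\beta_tz_t(\lambda')$ converges uniformly in $\lambda'$. It suffices to treat each flow separately.

**Proof of (11).** The optimality equation gives a function $v^\star$ with $c_{\lambda'}(q,u)\ge D_f(\lambda')+v^\star(q)-Pv^\star(q,u)$. Apply the telescoping fact at the finitely many vertices of cells. Then take convex combinations within each cell.

**Proof of (12).** Lemma 2 and the greedy choice of actions give
$$c_{\lambda(t)}(X(t))\le D_f(\lambda(t))+C\delta_t+CI_t+v_t(Q(t))-Pv_t(X(t)).$$
Each $\alpha_s$ is collected at most once by each entry, and $\beta_t$ eventually decreases. So $\sum_t\beta_ta_t<\infty$, and the telescoping fact applies to $v_t$.

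**Proof of (13).** Let $\eta$ be as in Lemma 3. Cut time into deterministic blocks, each ending when its $\alpha$-mass reaches a small constant. By Lemma 2, this constant can be chosen so that $V_t$ moves by at most $\eta/4$ in every late block. For a block starting at $n$, put
$$\mathcal A=\{(q,u):V_n(q,u)\le v_n(q)+\eta/2\}.$$
Every greedy pair played in a late block belongs to $\mathcal A$.

The measures in $\mathcal M_f$ supported on $\mathcal A$ form a nonempty face. By (8) and Lemma 2, each vertex of this face has gap at most $\eta/2+o(1)$ at $\lambda(n)$. The prices move by $o(1)$ within a block, so the gap is at most $\eta$ throughout a late block. By Lemma 3, it is zero at $p_t$.

Let $d_t$ be the maximum of $\langle\mu,c_{p_t}\rangle$ over the face. We have shown that $d_t=D_f(p_t)$ for large $t$. For every $t$, linear programming duality gives a solution $h_t$ of
$$c_{p_t}(q,u)-d_t\le h_t(q)-Ph_t(q,u)\qquad((q,u)\in\mathcal A).$$
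The left side is bounded and changes by $O(\beta_t)$ per slot within a block. There are finitely many possible sets $\mathcal A$. Hoffman's bound therefore lets us choose $h_t$ adapted, bounded at block starts, and with $\|h_{t+1}-h_t\|=O(\beta_t)$ within blocks. The $\beta$-mass of a block is bounded, so $h_t$ is bounded throughout.

The sum of $\beta_t$ over block ends is finite, because $\sum_t\beta_t\alpha_t<\infty$. Thus the telescoping fact applies to $h_t$. Exploration slots add at most $CI_t$, and (13) follows.

**The price step.** Write $\lambda(t+1)-\lambda(t)=\beta_t(y(t)-\mathbf B(t)+\zeta_t)$, where $\zeta_t$ is the correction from the projection. If $\zeta_{t,\ell}>0$, then $\lambda_\ell(t)=O(\beta_t)$, so $p_{t,\ell}=0$ for large $t$ by Lemma 3. Similarly, $\zeta_{t,\ell}<0$ implies $p_{t,\ell}=K$. Hence $\langle p_t-\lambda',\zeta_t\rangle\le0$ for all $\lambda'\in\mathcal C$.

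The function $N_{\lambda'}(\lambda)=N(\lambda)-\langle\lambda',\lambda\rangle+\frac12|\lambda'|^2$ is within $\rho$ of $\frac12|\lambda-\lambda'|^2$ on $\mathcal C$. Taylor's formula and (13) give
$$N_{\lambda'}(\lambda(t+1))-N_{\lambda'}(\lambda(t))\le\beta_t\big[g(p_t,\mathbf B(t))-\mathcal L_t(\lambda')+z_t\big],\tag{14}$$
with $z_t$ independent of $\lambda'$. Sum (14) and use (11). The tails of the convergent series are eventually below $\rho$, which proves (5).

For (6), divide (14) by $\beta_t$, use $g\le\Phi$, and sum. Since $N_{\lambda'}$ is bounded on $\mathcal C$, summation by parts gives
$$\sum_{s\le t}\mathcal L_s(\lambda')\le\sum_{s\le t}\Phi(\mathbf B(s))+O(1/\beta_t)$$
uniformly in $\lambda'$. Maximize over $\lambda'\in\mathcal C$. ∎

## Appendix C: Proof of Theorem 3

Let $y^\star$ be a load vector attaining $B_{\min}$. By (1), the minimum of $\Phi$ on $\mathcal S$ is
$$\Phi^\star=K(B_{\min}-B)^+.$$
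It is attained at a multiple of $y^\star$, or everywhere if $y^\star=0$. Let $\mathcal S^\star$ be the set of minimizers. Put $\lambda^\circ=0$ if $B\ge B_{\min}$, and $\lambda^\circ=K\mathbf 1$ otherwise. Then $g(\lambda^\circ,b)=\Phi^\star$ for all $b\in\mathcal S$.

For $b\in\mathcal S$, let $H_b(t)=\sum_\ell b_\ell\log(b_\ell/B_\ell(t))\ge0$. By (4), uniformly in $b$,
$$H_b(t+1)-H_b(t)=\gamma_t\langle\lambda(t),\mathbf B(t)-b\rangle+O(\gamma_t^2).\tag{15}$$

**Step 1: $H_b(t)$ converges for every $b\in\mathcal S^\star$.** Put $W_t=H_b(t)+\frac12\omega_t^2|\lambda(t)-\lambda^\circ|^2$. Projection is nonexpansive, and $\omega_t$ eventually decreases. So (11), (12) and (15) give
$$W_{t+1}-W_t\le\gamma_t\big[g(\lambda(t),b)-\Phi^\star+C\delta_t+z_t\big]\le\gamma_t(C\delta_t+z_t).$$
The right side does not depend on $b$, and its series converges. Since $W_t\ge0$, it converges. As $\omega_t\to0$, so does $H_b(t)$.

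Let $E^\star$ be the set of links on which some point of $\mathcal S^\star$ is positive. It follows that $B_\ell(t)$ stays bounded away from zero for $\ell\in E^\star$.

Let $b(t)$ minimize $H_b(t)$ over $\mathcal S^\star$, with minimum $H^\star(t)$, and put $d_t=|\mathbf B(t)-b(t)|$. Write
$$H_b(t)=\sum_\ell\big[b_\ell\log(b_\ell/B_\ell(t))-b_\ell+B_\ell(t)\big].$$
For $b\in\mathcal S^\star$, the terms with $\ell\in E^\star$ are comparable to $(b_\ell-B_\ell(t))^2$. The other terms equal $B_\ell(t)$ and do not depend on $b$. Together with Hoffman's bound, this gives
$$d_t\asymp\operatorname{dist}(\mathbf B(t),\mathcal S^\star)\asymp\Phi(\mathbf B(t))-\Phi^\star,\qquad cd_t^2\le H^\star(t)\le Cd_t.\tag{16}$$

**Step 2: an inequality on windows.** Fix $\rho,s>0$. Consider a late window of slots with $\omega\sum\beta_t\le s$, where $\omega$ is the value of $\omega_t$ at one of its ends. Its length is $O(\omega_t/\gamma_t)=o(t)$. Hence $\gamma_t=(1+o(1))\omega^2\beta_t$ throughout it.

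Sum (15), divide by $\omega^2$, replace $\lambda(t)$ by $p_t$, and add (5). For all $n\le m$ in the window, all $b\in\mathcal S$ and all $\lambda'\in\mathcal C$, we obtain
$$\begin{aligned}&\frac{H_b(m)-H_b(n)}{\omega^2}+\tfrac12|\lambda(m)-\lambda'|^2-\tfrac12|\lambda(n)-\lambda'|^2\\&\qquad\le\sum_{t=n}^{m-1}\beta_t\Big[g(p_t,b)-g(\lambda',\mathbf B(t))+2\rho\,|\mathbf B(t)-b|\Big]+4\rho.\end{aligned}\tag{17}$$

**Step 3: parts 1 and 2.** Cut late times into consecutive windows $[n,m)$ with $1\le\omega_n\sum\beta_t\le2$. In each, $\mathbf B(t)$ moves by $O(\omega_n)$.

Apply (17) with $b=b(n)$ and with $\lambda'$ maximizing $g(\cdot,\mathbf B(n))$. The bracket is at most
$$\Phi^\star-\Phi(\mathbf B(n))+2\rho d_n+C\omega_n.$$
For small $\rho$, (16) bounds this by $-cd_n+C\omega_n$. Therefore
$$H^\star(m)\le H^\star(n)-c\,\omega_nd_n+C\omega_n^2.\tag{18}$$
Since $n\gamma_n\to\infty$, we have $\omega_n/\omega_m=1+O((m-n)/n)=1+o(\omega_n)$. Using $d_n\ge cH^\star(n)$ gives
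$$\frac{H^\star(m)}{\omega_m}\le(1-c\,\omega_n)\frac{H^\star(n)}{\omega_n}+C\omega_n.$$
Thus $H^\star(n)=O(\omega_n)$ at window starts.

In particular, $\mathbf B(t)$ has a limit point $\mathbf B^\star\in\mathcal S^\star$. Along a subsequence, $H_{\mathbf B^\star}(t)\to0$. By Step 1 this holds along the whole sequence, and Pinsker's inequality gives $\mathbf B(t)\to\mathbf B^\star$. If $B\ge B_{\min}$, then $\Phi^\star=0$. So $\mathbf B^\star$ is feasible, and (6) completes part 1.

Next sum (18) over the windows that meet $[t/2,t]$. Each has length comparable to $\omega_t/\gamma_t$, and $d_s\le C(d_n+\omega_n)$ within it. We get
$$\gamma_t\sum_{t/2\le s\le t}d_s=O(\omega_t+t\gamma_t\omega_t).$$
Since $t\omega_t$ grows as a positive power of $t$, up to logarithms, summing over dyadic ranges gives $\sum_{s\le t}d_s=O(t\omega_t)$. By (6) and (16),
$$K\sum_{s\le t}\Big(\sum_\ell y_\ell(s)-B\Big)\le t\Phi^\star+O(t\omega_t+1/\beta_t).$$
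Finally, $1/\beta_t=o(t\omega_t)$. This proves part 2.

**Step 4: part 3.** Put $\sigma=(B-B_{\min})/L>0$ and $b^\circ=y^\star+\sigma\mathbf 1$. Then $b^\circ\in\mathcal S^\star$, and $g(p,b^\circ)\le-\sigma|p|$ on $\mathcal C$. Every link belongs to $E^\star$, so $H^\star(t)\asymp d_t^2$.

At window starts, put $h_n=H^\star(n)/\omega_n^2$. Step 3 gives $h_n=O(1/\omega_n)$ and $\omega_n/\omega_m=1+o(\omega_n)$. So (18) becomes $h_m\le h_n-c\sqrt{h_n}+C$. Hence $h_n$ is bounded, and $d_t=O(\omega_t)$ at all times.

Fix an integer $k\ge1$ and put $\rho=k^{-6}$. Constants below do not depend on $k$. For any sufficiently large $m$, put $\omega=\omega_m$. Take a window $[n,m)$ made of $k$ consecutive pieces, each with $k\le\omega\sum\beta_t\le k+1$. On this window, $\mathbf B(t)$ moves by $O(k^2\omega)$. We apply (17) three times.

*First, the prices are small on some piece.* Use $\lambda'=0$ and $b=(1-\omega)b(n)+\omega b^\circ$ on the whole window. Here $g(0,\cdot)=0$, $g(p_t,b)\le-\sigma\omega|p_t|$ and $H_b(n)=O(\omega^2)$. Therefore
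$$\omega\sum_{t=n}^{m-1}\beta_t|\lambda(t)|\le C+O(\rho k^4)=O(1).$$
Some piece, starting at $n'$, contributes $O(1/k)$ to this sum. On that piece $\mathbf B(t)$ moves by $O(\omega/k)$, by (4). The piece also contains a slot $j$ with $|\lambda(j)|=O(k^{-2})$.

*Second, the thresholds are nearly feasible on that piece.* Use $b=b(n')$ and a maximizer $\lambda'$ of $g(\cdot,\mathbf B(n'))$. The left side of (17) is at least $-C$, and the bracket is at most $-cd_{n'}+O(\omega/k)$. The piece has $\beta$-mass comparable to $k/\omega$. Thus $d_{n'}=O(\omega/k)$, and hence $H^\star(j)=O(\omega^2/k^2)$.

*Third, the prices stay small.* Use $\lambda'=0$ and $b=b(j)$ on $[j,m)$. Since $g(p_t,b)\le0$,
$$\tfrac12|\lambda(m)|^2\le\tfrac12|\lambda(j)|^2+\frac{H^\star(j)}{\omega^2}+O(\rho k^4)=O(k^{-2}).$$

As $k$ is arbitrary, $\lambda(t)\to0$. The cap $K$ is therefore eventually inactive, and (3) gives
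$$y(t)-\mathbf B(t)\le\frac{\lambda(t+1)-\lambda(t)}{\beta_t}$$
for large $t$. Summing by parts over time, and then over links, yields $\sum_{s\le t}\big(\sum_\ell y_\ell(s)-B\big)\le O(1/\beta_t)$. ∎
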